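# A Short Proof of the Allocation Limit for Bayesian Uncertainty Directed Trial Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian uncertainty directed (BUD) designs assign each patient to an arm with probability proportional to the $h$-th power of an expected information gain. Ventz, Cellamare, Bacallado and Trippa showed that, when information is measured by posterior variances, the allocation proportions converge almost surely to a limit proportional to $\sigma_a^{2h/(1+2h)}$. Here $\sigma_a^2$ is the outcome variance of arm $a$. Their proof and its later extensions use stochastic approximation. We give a two-step proof that treats all arms at once. Lévy's form of the Borel–Cantelli lemma replaces sample sizes by cumulative randomization probabilities, and the Stolz–Cesàro rule gives their limiting ratios. We apply the argument to normal outcomes, to binary outcomes, and to a non-additive information metric that the original analysis left open.

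**Keywords:** Allocation proportions, Conditional Borel–Cantelli lemma, Multi-arm clinical trials, Response-adaptive designs.

## 1 Introduction

We revisit the large-sample behavior of the BUD designs of Ventz et al. [1]. These designs favor the arms on which one more observation is expected to be most informative. The main theoretical result of [1], contained in its Examples 1 and 2, is the almost sure limit of the proportion of patients assigned to each arm. We restate it as Theorem 1 and give a short proof.

The proof in [1] starts from a drift criterion for two arms, established with a martingale and an analysis of excursions. To verify the criterion, the drift is compared with an idealized one. This comparison uses Taylor expansions, a separate treatment of proportions close to 0 or 1 and, for binary outcomes, the law of the iterated logarithm. Multi-arm trials are then reduced to pairs of arms. Bonsaglio et al. [2] use the same criterion and a similar comparison to cover natural exponential families. They also prove convergence of the randomization probabilities and, for two arms, asymptotic normality.

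Related limits are known for biased coin designs. To first order, the BUD rule is a doubly adaptive biased coin of Hu and Zhang [3] with tuning parameter $2h$; see [4] for recent multi-arm results. Baldi Antognini and Zagoraiou [5] give short convergence proofs for rules that are functions of the current proportions and parameter estimates. They identify a target, bound the rule on each side of it, and examine the last time the target was crossed. The BUD rule is only approximately of this form, so this route also requires control of the approximation.

Another route passes through nonlinear Pólya urns, in which the weight of a color depends only on its own count. Rubin's embedding [6] represents such an urn by independent birth processes in continuous time. Gottfried and Grosskinsky [7] derive limiting shares for a wide class of weights. With weights of order $n^{-2h}$, the $n$-th birth occurs at a time of order $n^{1+2h}$, and this suggested the power that we use below.

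Our proof rests on one observation. Sum the randomization probabilities of each arm over time, and raise the sums to the power $1+2h$. The increments of the resulting sequences are then asymptotically proportional across arms, so the sequences themselves are too. The argument needs no drift or crossing analysis, no error rates and no continuous-time construction, and the limit does not have to be known in advance.

The only probabilistic tool is Lévy's lemma. It has been used for adaptive designs before, for instance by May and Flournoy [8], who combine it with Cesàro averaging once the randomization probabilities are known to converge. Here it is applied before any convergence is known.

Section 2 describes the designs and proves the theorem. Section 3, which is not needed for that proof, applies the argument to two information metrics for controlled trials. Section 4 discusses its scope. The appendix contains proofs of the two classical facts that we use, and a short proof of the drift criterion of [1].

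## 2 BUD Designs

Patients $t=1,2,\dots$ are assigned to arms $A_t\in\mathcal A=\{0,\dots,K\}$ and have outcomes $Y_t$. The history is $\Sigma_t=\{(A_s,Y_s):s\le t\}$. Given $\Sigma_{t-1}$ and $A_t=a$, the outcome $Y_t$ follows the distribution of arm $a$, which has mean $\theta_a$.

The true means are fixed, and almost sure statements refer to the resulting law $P$ of the trial. We write $\vartheta_a$ for the corresponding unknown in the investigator's Bayesian model. Posterior moments given $\Sigma_t$ are denoted by $\mathbb E_t$, $\mathrm{Var}_t$ and $\mathrm{Cov}_t$.

For an information metric $u$, the gain of arm $a$ is
$$\Delta_t(a)=\mathbb E_t[u(\Sigma_{t+1})\mid A_{t+1}=a]-u(\Sigma_t).$$
The BUD design with constant parameter $h\ge0$ uses the randomization probabilities
$$p_{a,t}=P(A_{t+1}=a\mid\Sigma_t)=\frac{\Delta_t(a)^h}{\sum_{\ell=0}^K\Delta_t(\ell)^h}. \tag{1}$$
The sample size and the cumulative randomization probability of arm $a$ are
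$$N_{a,t}=\sum_{s=1}^t I(A_s=a),\qquad C_{a,t}=\sum_{s=0}^{t-1}p_{a,s}.$$
We write $x_t\sim y_t$ when $x_t/y_t\to1$, and we set $0^0=1$.

**Theorem 1** (Ventz et al. [1]). *Let $u(\Sigma_t)=-\sum_{a=0}^K\mathrm{Var}_t(\vartheta_a)$ and $h\ge0$. Consider either of the following models.*

- *Outcomes are $N(\theta_a,\sigma_a^2)$ with known variances $\sigma_a^2>0$, and the priors are independent $N(0,\sigma^2)$.*
- *Outcomes are Bernoulli$(\theta_a)$ with variances $\sigma_a^2=\theta_a(1-\theta_a)$, not all zero, and the priors are independent Beta$(\alpha,\beta)$.*

*Then, almost surely,*
$$\frac{N_{a,t}}{t}\longrightarrow\frac{\sigma_a^{2h/(1+2h)}}{\sum_{\ell=0}^K\sigma_\ell^{2h/(1+2h)}}\qquad\text{for all }a\in\mathcal A. \tag{2}$$

### 2.1 Limits of the Allocation Proportions

We use two classical facts.

**Lévy's lemma** [9, Section 12.15]. *Let $(E_t)_{t\ge1}$ be events adapted to a filtration $(\mathcal F_t)_{t\ge0}$. Put $N_t=\sum_{s\le t}I(E_s)$ and $C_t=\sum_{s\le t}P(E_s\mid\mathcal F_{s-1})$. Almost surely, either both sequences are bounded, or both tend to infinity and $N_t\sim C_t$.*

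**Stolz–Cesàro rule.** *If $y_t$ increases strictly to infinity and $(x_{t+1}-x_t)/(y_{t+1}-y_t)\to L\in\mathbb R$, then $x_t/y_t\to L$.*

The next lemma contains the whole convergence argument. Theorem 1 will follow by writing down the gains in the two models.

**Lemma 1.** *Consider the design (1) with gains that are positive and bounded above by a constant. Let $c_0,\dots,c_K\ge0$ be constants, not all zero. Assume that, almost surely,*

*(i) $\inf_t\Delta_t(a)>0$ for every arm $a$ that receives finitely many patients;*

*(ii) if all arms receive infinitely many patients, then $N_{a,t}^2\,\Delta_t(a)\to c_a$ for every $a$.*

*Then, almost surely,*
$$\frac{N_{a,t}}t\longrightarrow\rho_a=\frac{c_a^{h/(1+2h)}}{\sum_{\ell=0}^Kc_\ell^{h/(1+2h)}}\qquad\text{for all }a\in\mathcal A.$$

*Proof.* Fix a sample path on which (i) and (ii) hold, and on which Lévy's lemma holds for each pair $(N_{a,t},C_{a,t})$.

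**Step (1) - Replacing the sample sizes:** Suppose that $C_{a,t}$ is bounded for some $a$. Then so is $N_{a,t}$. By (i) and the upper bound on the gains, $\inf_t p_{a,t}>0$, which makes $C_{a,t}$ unbounded. This contradiction shows that $N_{a,t}\sim C_{a,t}\to\infty$ for every arm. By (ii), $C_{a,t}^2\,\Delta_t(a)\to c_a$.

**Step (2) - Comparing increments:** Put $r=1+2h$. Since $C_{a,t}\to\infty$ with increments $p_{a,t}\in(0,1]$, the mean value theorem gives $C_{a,t+1}^r-C_{a,t}^r\sim r\,C_{a,t}^{2h}\,p_{a,t}$. Choose an arm $b$ with $c_b>0$. By (1),
$$\frac{C_{a,t+1}^r-C_{a,t}^r}{C_{b,t+1}^r-C_{b,t}^r}\;\sim\;\frac{C_{a,t}^{2h}\,p_{a,t}}{C_{b,t}^{2h}\,p_{b,t}}\;=\;\left(\frac{C_{a,t}^2\,\Delta_t(a)}{C_{b,t}^2\,\Delta_t(b)}\right)^{h}\longrightarrow\left(\frac{c_a}{c_b}\right)^h. \tag{3}$$
By the Stolz–Cesàro rule, $C_{a,t}^r/C_{b,t}^r$ has the same limit. Hence $N_{a,t}/N_{b,t}\to(c_a/c_b)^{h/r}$ for every $a$. The claim follows because $\sum_aN_{a,t}=t$. $\square$

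**Example 1. Normal outcomes.** Put $n_{a,t}=\sigma_a^2/\sigma^2+N_{a,t}$. The posterior variance of $\vartheta_a$ is $\sigma_a^2/n_{a,t}$, and an observation on arm $a$ leaves the other posteriors unchanged. Therefore
$$\Delta_t(a)=\frac{\sigma_a^2}{n_{a,t}}-\frac{\sigma_a^2}{n_{a,t}+1}=\frac{\sigma_a^2}{n_{a,t}(n_{a,t}+1)}.$$
This gain lies in $(0,\sigma^2)$. It changes only when arm $a$ is used, so (i) holds. The formula gives (ii) with $c_a=\sigma_a^2$, and Lemma 1 yields (2).

**Example 2. Binary outcomes.** Let $S_{a,t}$ be the number of responses on arm $a$ by time $t$. Put $n_{a,t}=\alpha+\beta+N_{a,t}$, so that the posterior mean of $\vartheta_a$ is $m_{a,t}=(\alpha+S_{a,t})/n_{a,t}\in(0,1)$.

A new outcome $Y$ on this arm has predictive distribution Bernoulli$(m_{a,t})$, and it moves the posterior mean to $(n_{a,t}m_{a,t}+Y)/(n_{a,t}+1)$. As noted in [2], the law of total variance identifies the gain with the predictive variance of this updated mean:
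$$\Delta_t(a)=\frac{m_{a,t}(1-m_{a,t})}{(n_{a,t}+1)^2}. \tag{4}$$
This gain lies in $(0,1)$ and changes only when arm $a$ is used, so (i) holds.

The event $\{A_{t+1}=a,\,Y_{t+1}=1\}$ has conditional probability $\theta_a\,p_{a,t}$ given $\Sigma_t$. If $\theta_a>0$, Lévy's lemma therefore gives $S_{a,t}\sim\theta_aC_{a,t}\sim\theta_aN_{a,t}$ almost surely on $\{N_{a,t}\to\infty\}$. If $\theta_a=0$, then $S_{a,t}=0$ almost surely. In both cases
$$m_{a,t}\to\theta_a\quad\text{almost surely on }\{N_{a,t}\to\infty\}. \tag{5}$$
By (4) and (5), condition (ii) holds with $c_a=\theta_a(1-\theta_a)$, and Lemma 1 yields (2). This completes the proof of Theorem 1. $\square$

**Remark 1.** When all $c_a$ are positive, the convergence of the randomization probabilities established in [2] also follows. Indeed,
$$\frac{p_{a,t}}{p_{b,t}}=\left(\frac{\Delta_t(a)}{\Delta_t(b)}\right)^h\longrightarrow\left(\frac{c_a}{c_b}\right)^h\left(\frac{\rho_b}{\rho_a}\right)^{2h}=\frac{\rho_a}{\rho_b},$$
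so $p_{a,t}\to\rho_a$ almost surely.

## 3 BUD Designs for Controlled Multi-Arm Trials

We keep the binary model and the notation of Example 2, with $K\ge1$ and all $\theta_a\in(0,1)$. Arm $0$ is now a control, and $\gamma_j=\vartheta_j-\vartheta_0$ is the effect of treatment $j$.

### 3.1 Estimation of All Treatment Effects

Up to an additive constant, Section 3.1 of [1] uses the metric $u(\Sigma_t)=-\sum_{j=1}^K\mathrm{Var}_t(\gamma_j)$. By posterior independence this equals $-K\,\mathrm{Var}_t(\vartheta_0)-\sum_{j=1}^K\mathrm{Var}_t(\vartheta_j)$. The gains are thus given by (4), multiplied by $K$ for the control arm. Lemma 1 applies with $c_0=K\sigma_0^2$ and $c_j=\sigma_j^2$ for $j\ge1$.

### 3.2 Estimation of Positive Treatment Effects

Let $\gamma_j^+=\max(\gamma_j,0)$ and
$$u(\Sigma_t)=-\sum_{j=1}^K\mathrm{Var}_t(\gamma_j^+). \tag{6}$$
This metric is not additive over the arms, and Ventz et al. single it out as a case to which their criterion does not directly apply. Lemma 1 does not require additivity.

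**Proposition 1.** *Assume that $\theta_j\ne\theta_0$ for all $j\ge1$, and that the number $K_+$ of arms with $\theta_j>\theta_0$ is at least one. For the metric (6), the conclusion of Lemma 1 holds with*
$$c_0=K_+\sigma_0^2,\qquad c_j=\sigma_j^2\,I(\theta_j>\theta_0)\quad\text{for }j\ge1.$$

In particular, for $h>0$ the proportion of patients on arms inferior to the control tends to zero.

*Proof.* We first compute the gains. After a new outcome $Y$ on arm $a$, the posterior mean of $\gamma_j^+$ is an affine function of $Y$, because $Y$ is binary. Its predictive variance is therefore
$$\frac{\mathrm{Cov}_t(\gamma_j^+,Y)^2}{\mathrm{Var}_t(Y)}=\frac{\mathrm{Cov}_t(\gamma_j^+,\vartheta_a)^2}{m_{a,t}(1-m_{a,t})}.$$
By the law of total variance, $\Delta_t(a)$ is the sum of these terms over $j$. By independence, only $j\in J_a$ contribute, where $J_0=\{1,\dots,K\}$ and $J_a=\{a\}$ for $a\ge1$.

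Let $f$ be the beta posterior density of $\vartheta_a$. The function $x(1-x)f(x)$ vanishes at $0$ and $1$ and has derivative $n_{a,t}(m_{a,t}-x)f(x)$. Integration by parts (Stein's identity for the beta distribution; see [10]) gives, for $j\in J_a$,
$$|\mathrm{Cov}_t(\gamma_j^+,\vartheta_a)|=\frac{q_{a,j,t}}{n_{a,t}},\qquad q_{a,j,t}=\mathbb E_t\big[\vartheta_a(1-\vartheta_a)\,I(\vartheta_j>\vartheta_0)\big].$$
Hence
$$\Delta_t(a)=\frac{\sum_{j\in J_a}q_{a,j,t}^2}{n_{a,t}^2\,m_{a,t}(1-m_{a,t})}. \tag{7}$$
These gains are positive, and they are at most $\sum_j\mathrm{Var}_t(\gamma_j^+)\le K$.

If arm $a$ receives finitely many patients, its posterior is eventually a fixed beta distribution. Otherwise its posterior converges weakly to the point mass at $\theta_a$, by (5) and the bound $\mathrm{Var}_t(\vartheta_a)\le1/n_{a,t}$. The joint posterior thus converges weakly to a product law, almost surely. Since $\theta_j\neq\theta_0$, this law gives no mass to $\{\vartheta_j=\vartheta_0\}$. Consequently $q_{a,j,t}$ converges to the corresponding expectation under the limit law.

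Suppose that arm $a$ receives finitely many patients. Under the limit law, $\vartheta_a$ has a positive density on $(0,1)$ and is independent of the other coordinates, which lie in $(0,1)$. So $q_{a,j,t}$ has a positive limit for each $j\in J_a$. The denominator in (7) is eventually constant, and (i) follows.

If all arms receive infinitely many patients, then $q_{a,j,t}\to\sigma_a^2\,I(\theta_j>\theta_0)$ and $m_{a,t}(1-m_{a,t})\to\sigma_a^2$. Now (7) gives (ii) with the stated constants. $\square$

## 4 Discussion

Stochastic approximation follows the proportion $N_{a,t}/t$, whose drift involves all arms through the denominator of (1). That denominator cancels when two arms are compared. What remains in (3) is a discrete form of the separable equation $x^{2h}\,dx=(c_a/c_b)^h\,y^{2h}\,dy$, and integrating it produces the exponent $1+2h$. Only relative errors enter this calculation, so proportions near 0 or 1 need no separate treatment. For the same reason, consistency of the estimates suffices, without a rate.

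Like the analysis in [1], ours assumes a constant $h$. It gives first-order limits and does not replace the central limit theorems of [2]. For the non-additive metric (6), we have not treated ties with the control or trials without an effective arm.

## Appendix: Proofs

The first two proofs are standard and are included for completeness.

*Proof of Lévy's lemma.* Put $\pi_s=P(E_s\mid\mathcal F_{s-1})$. Since $C_s$ is $\mathcal F_{s-1}$-measurable, $M_t=\sum_{s\le t}(I(E_s)-\pi_s)/(1+C_s)$ is a martingale. It satisfies
$$E[M_t^2]\le E\sum_{s\le t}\frac{\pi_s}{(1+C_s)^2}\le E\sum_{s\le t}\left(\frac1{1+C_{s-1}}-\frac1{1+C_s}\right)\le1,$$
so it converges almost surely. If $C_t\to\infty$, Kronecker's lemma gives $(N_t-C_t)/(1+C_t)\to0$. If $C_t\to C_\infty<\infty$, then $N_t\le(1+C_\infty)(M_t+C_\infty)$ is bounded. $\square$

*Proof of the Stolz–Cesàro rule.* Put $z_t=x_t-Ly_t$ and fix $\varepsilon>0$. From some time $T$ on, $|z_{t+1}-z_t|\le\varepsilon(y_{t+1}-y_t)$. Summing gives $|z_t|\le|z_T|+\varepsilon(y_t-y_T)$, so $\limsup_t|z_t|/y_t\le\varepsilon$. $\square$

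We have not used the drift criterion, Lemma 1 of [1], but it too follows quickly on passing to cumulative probabilities.

**Lemma 2** (Ventz et al. [1]). *In a two-arm design, put $\widehat p_t=N_{0,t}/t$ and $F_t=p_{0,t}-\widehat p_t$, and let $\rho\in[0,1]$. Assume that, almost surely, every $\varepsilon>0$ admits a time $T$ and a number $c>0$, both possibly random, such that for $t>T$,*
$$\widehat p_t>\rho+\varepsilon\ \Rightarrow\ F_t<-c,\qquad \widehat p_t<\rho-\varepsilon\ \Rightarrow\ F_t>c.$$
*Then $\widehat p_t\to\rho$ almost surely.*

*Proof.* Put $x_t=C_{0,t}/t\in[0,1]$. In either case of Lévy's lemma, $x_t-\widehat p_t\to0$. Hence
$$x_{t+1}-x_t=\frac{p_{0,t}-x_t}{t+1}=\frac{F_t+o(1)}{t+1}.$$
Fix $\varepsilon>0$. For all large $t$ this increment is at most $\varepsilon$, and it is at most $-c/(2t+2)$ whenever $x_t>\rho+2\varepsilon$. Since the harmonic series diverges, $x_t\le\rho+2\varepsilon$ at some such time. By induction, $x_t\le\rho+3\varepsilon$ from then on. Thus $\limsup_t x_t\le\rho$, and by symmetry $\liminf_t x_t\ge\rho$. So $x_t\to\rho$, and therefore $\widehat p_t\to\rho$. $\square$
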